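# Local variable selection and the effective dimension of local regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that at each point at most $s$ of the $d$ partial derivatives of a regression function are nonzero, and that we are told which. We ask how accurate local regression can then be. The $s$-dimensional rate might be expected, but it is available only when $s=1$ or $s=d$. Up to logarithmic factors the best worst-case rate is $n^{-4/(\kappa+4)}$, where the integer $\kappa$ has exact order $\min(d,s^2)$. For $s=1,2,3$ and $d\ge5$ it equals $1,3,5$. Rectangular bandwidths attain this rate, and no nonnegative weights that decrease along rays from the estimation point improve the exponent. The loss occurs even for a fixed function, at points where no variable is relevant.

## 1. Introduction

The variance of a local regression estimator is governed by the number of directions in which its bandwidth is small. A predictor with no influence on the response can be given an infinite bandwidth, which lowers the dimension of the problem by one. Miller and Hall (2010) made this idea local. Their LABAVS algorithm decides which variables are relevant at each point, stretches the window in the other directions to a maximal rectangle, and fits a polynomial in the relevant variables alone.

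Their theory compares the algorithm with an oracle who deletes the variables that are redundant everywhere. The method suggests a more demanding comparison. Every variable may matter somewhere while no more than $s$ matter at any one point. If selection is perfect and the bandwidths are ideal, does the problem become $s$-dimensional?

The difficulty is that a variable which is redundant at a point may be relevant a short distance away. A window that grows in different directions may meet regions with different relevant variables, and each of these can stop it. On the other hand, the regions cannot be arranged freely, since they all come from one smooth function. It is not obvious how many bandwidths they can force to be small, or even whether this number is bounded in terms of $s$.

In this paper we show that the number is of order $\min(d,s^2)$, and that it determines the rate of convergence. Thus local selection can remove $d$ from the exponent, but the dimension that remains is of the order of the square of the local dimension. A large multiple of $\sqrt d$ relevant variables per point restores almost the whole curse of dimensionality. The use of rectangles is not to blame, since ellipsoids, oblique cells and arbitrary star-shaped windows give the same exponent. Section 2 describes the estimators and gives an example in three dimensions. Section 3 states the results, and the proofs are in the appendix.

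Variable selection in local regression was studied earlier by Lafferty and Wasserman (2008) and Bertin and Lecué (2008), for a fixed set of relevant variables. Yang and Tokdar (2015) give minimax rates under global sparsity, and Xu, Cai and Tan (2026) give pointwise rates for trees. Xu, Ghosh and Tan (2026) allow the relevant set to change between the cells of a tree partition. Bettinger, Portier and Saumard (2025) study how the shape of a window affects rates. We place no condition on the number or shape of the regions.

Our combinatorial arguments draw on query complexity, from which we take the word "certificate". The upper bound on $\kappa$ adapts the standard argument that an unambiguous DNF formula of width $s$ has a decision tree of depth $O(s^2)$; see Göös (2015). Balodis et al. (2021) constructed such formulas with certificates of size $s^2$, up to logarithms. We recall that a preprint of Pabbaraju (2026) removes the logarithms, although we have not been able to consult it. We therefore claim no priority for Lemma A.7, which is a construction of this type. The link with smoothing, the lower bound for general windows and the determination of $\kappa$ for $s=3$ appear to be new.

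## 2. Model and methodology

### 2.1. Model and definitions

We observe independent pairs $(X_i,Y_i)$, $1\le i\le n$, with

$$Y_i=g(X_i)+\epsilon_i,$$

where $X_i=(X_i^{(1)},\dots,X_i^{(d)})$ has density $f$ on $\mathcal C=[0,1]^d$. The set of variables relevant at $x$ is

$$\mathcal A^+(x)=\{j:\partial_jg(x)\ne0\}.$$

Call $g$ *$s$-sparse* if $|\mathcal A^+(x)|\le s$ for every $x\in\mathcal C$. For $1\le s\le d$, let $\mathcal G_s$ be the class of $s$-sparse functions in $C^2(\mathcal C)$ that are bounded in absolute value by 1, together with their partial derivatives of orders one and two.

A weight function $w_x:\mathcal C\to[0,\infty)$ is *local* at $x$ if, for each $u\in\mathcal C$,

$$t\mapsto w_x\{x+t(u-x)\}\quad\text{is nonincreasing on }(0,1]. \tag{2.1}$$

This covers the LABAVS weights, with asymmetric or infinite bandwidths and any of the usual unimodal kernels. It also covers such kernels with a full bandwidth matrix, indicators of convex sets containing $x$, and mixtures of all these.

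Given the weights, we minimise

$$\sum_{i=1}^n\Big\{Y_i-\gamma_0-\sum_{j\in\mathcal A^+(x)}\gamma_j\,(X_i^{(j)}-x^{(j)})\Big\}^2w_x(X_i). \tag{2.2}$$

The estimate $\hat g(x)$ is the fitted $\gamma_0$, truncated to $[-1,1]$, or 0 if the minimiser is not unique. This is the last step of LABAVS with error-free selection. The *ideal risk* is

$$R_n(g)=\inf\int_{\mathcal C}E\{\hat g(x)-g(x)\}^2f(x)\,dx,$$

where the infimum is over all measurable families of nonrandom local weights. The weights may depend on $x$, $n$, $f$ and $g$.

For $T\subset\{1,\dots,d\}$ define the flat

$$F_T(x)=\{u\in\mathcal C:u^{(j)}=x^{(j)}\text{ for all }j\in T\}.$$

We call $T$ a *certificate* for $g$ at $x$ if $g$ is constant on $F_T(x)$. Let $\kappa(s,d)$ be the least integer $k$ such that every $s$-sparse function in $C^2(\mathcal C)$ has, at every point, a certificate of size at most $k$.

### 2.2. An ideal bandwidth rule

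Write $\kappa=\kappa(s,d)$ and let $K^*(t)\propto(1-t^2)_+^3$. Like the ideal risk, the following rule uses knowledge of $g$.

*Ideal rectangles*

1. Put $h=n^{-1/(\kappa+4)}$.
2. At $x$, find a smallest set $T$ such that both $g$ and $\nabla g$ are constant on $F_T(x)$, breaking ties in a fixed order.
3. Use bandwidth $h$ for the variables in $T$ and infinite bandwidth for the rest, so that $w_x(u)=\prod_{j\in T}K^*\{(u^{(j)}-x^{(j)})/h\}$.
4. Compute $\hat g(x)$ from (2.2).

The set $T$ contains $\mathcal A^+(x)$ but can be much larger. For example, take smooth nonnegative functions $\psi_0,\psi_1$ on $[0,1]$ with disjoint supports and $\psi_0(0)=\psi_1(1)=1$, and let

$$G(x)=\psi_1(x^{(1)})\psi_0(x^{(2)})+\psi_1(x^{(2)})\psi_0(x^{(3)})+\psi_1(x^{(3)})\psi_0(x^{(1)}).$$

The terms are supported on three disjoint rods, one parallel to each axis, so $G$ is 2-sparse. Near the origin $G$ vanishes and no variable is relevant. However, each axis runs from the origin into one of the rods, so the only certificate there is $\{1,2,3\}$. If the pattern is repeated on a fine scale, a fixed proportion of the cube is hemmed in from all three directions.

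### 2.3. Further remarks

1. By conditioning, our lower bounds extend to weights chosen from an independent pilot sample. They do not cover weights that depend on the sample being smoothed.
2. The lower bounds use the fact that (2.2) gives a weighted mean where no variable is relevant. Negative kernels, and fits that retain redundant variables, are not covered.
3. The upper bound describes what bandwidth adjustment can achieve. We do not analyse a data-driven version of Step 2.

### 2.4. Comparison with other results

There is no conflict with the oracle theorem of Miller and Hall (2010), whose benchmark is $d$-dimensional when every variable matters somewhere. Nor is there a conflict with pointwise asymptotics. If $\mathcal A^+$ is constant near a fixed $x$, the redundant bandwidths can be held fixed, and the rate at $x$ has dimension $|\mathcal A^+(x)|$. Our results show that this rate need not survive integration over $x$.

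Tan, Agarwal and Yu (2022) showed that trees which average within leaves cannot exploit additivity. In their examples the variables are relevant simultaneously. Here the dimension paid exceeds the number of variables relevant at any point.

## 3. Theoretical properties

Throughout we assume that:

$$\begin{array}{l}f\text{ is bounded away from zero and infinity on }\mathcal C,\text{ and the errors}\\ \text{are }N(0,\sigma^2)\text{ with }\sigma>0,\text{ independent of the design.}\end{array}\tag{3.1}$$

The integers $s$ and $d$ are fixed as $n\to\infty$. Positive constants $c$ and $C$ may depend on $s$, $d$, $\sigma$ and the bounds on $f$, and may change from line to line.

**Definition 1.** Local regression has the *local oracle property* on $\mathcal G_s$ if $\sup_{g\in\mathcal G_s}R_n(g)=O(n^{-4/(s+4)})$.

The first result identifies $\kappa$ as the effective dimension.

**Theorem 3.1.** *Let $\kappa=\kappa(s,d)$. For some $C$ and all large $n$:*

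*(a) the rule of Section 2.2 satisfies*
$$\sup_{g\in\mathcal G_s}\ \sup_{x\in\mathcal C}E\{\hat g(x)-g(x)\}^2\le Cn^{-4/(\kappa+4)};$$

*(b) the ideal risk satisfies*
$$\sup_{g\in\mathcal G_s}R_n(g)\ge n^{-4/(\kappa+4)}(\log n)^{-C}.$$

Part (a) excludes no neighbourhood of the points at which the relevant set changes. Part (b) requires more than a periodic repetition of the example in Section 2.2, since an oblique window could pass between regularly spaced rods. We place the obstacles at random, so that they obstruct every ray which moves appreciably in more than $d-\kappa$ coordinates.

The next result evaluates the effective dimension.

**Theorem 3.2.** *Let $1\le s\le d$.*

*(a) We have*
$$\min(d,2s-1)\le\kappa(s,d)\le\min\{d,\,s(s+1)/2\},$$
*with equality on the left when $s\le3$.*

*(b) We have $\kappa(s,d)\ge\min(d,s^2)/60$.*

*(c) For each $\varepsilon\in(0,1)$ there is $C_\varepsilon$, depending only on $\varepsilon$, such that $\kappa(s,d)\ge(1-\varepsilon)d$ whenever $s\ge C_\varepsilon\sqrt d$.*

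It follows that the local oracle property holds if and only if $s=1$ or $s=d$. When $d\le2s-1$, perfect local selection does not improve the worst-case exponent at all. For large $d$, the ratio $\kappa/d$ tends to 0 if $s/\sqrt d\to0$ and to 1 if $s/\sqrt d\to\infty$. Table 1 lists the first three cases. We have not determined the best constant multiplying $s^2$.

*Table 1. Rates for $d\ge5$, ignoring logarithms.*

| $s$ | $\kappa$ | $s$-dimensional rate | Best rate of local regression |
|---|---|---|---|
| 1 | 1 | $n^{-4/5}$ | $n^{-4/5}$ |
| 2 | 3 | $n^{-2/3}$ | $n^{-4/7}$ |
| 3 | 5 | $n^{-4/7}$ | $n^{-4/9}$ |

The unfavourable function in Theorem 3.1 changes with $n$. Our last result shows that the loss also occurs for a single function, and one that other methods estimate well.

**Theorem 3.3.** *Let $k$ be any of the lower bounds for $\kappa(s,d)$ in Theorem 3.2. There is a function $g\in\mathcal G_s$, not depending on $n$, such that for all large $n$*
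$$R_n(g)\ge n^{-4/(k+4)}(\log n)^{-C}.$$
*Moreover $g$ is a finite sum of $C^2$ functions of at most $s$ variables each.*

For such a sum, least squares with tensor product splines has integrated squared error $O_P(n^{-4/(s+4)})$, without any knowledge of $\mathcal A^+$ (Stone, 1994). For $1<s<d$ it is therefore faster, by a power of $n$, than local regression with perfect selection and ideal weights. The proof obtains the lower bound entirely from points near which $g$ is constant.

## Appendix A. Technical details

We begin with four lemmas needed for Theorem 3.1. The first shows that a certificate can be chosen to fix the gradient as well as the value.

**Lemma A.1.** *For $g\in\mathcal G_s$ and $x\in\mathcal C$, the set $T$ in Step 2 of the rule has $|T|\le\kappa$. For all $u\in\mathcal C$,*
$$|g(u)-g(x)-\nabla g(x)^{\mathsf T}(u-x)|\le\tfrac12\Big(\sum_{j\in T}|u^{(j)}-x^{(j)}|\Big)^2. \tag{A.1}$$

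**Proof:** Let $E_T$ be the set of points at which $T$ is a certificate. The sets $E_T$ with $|T|\le\kappa$ form a finite closed cover of $\mathcal C$, so their interiors have dense union. If $x$ is interior to $E_T$, then on a neighbourhood of $F_T(x)$ the function $g$ depends only on the variables in $T$. Hence $\nabla g$ is constant on $F_T(x)$.

For each $T$, the set of $x$ such that $g$ and $\nabla g$ are constant on $F_T(x)$ is closed. The union of these sets over $|T|\le\kappa$ is therefore closed and dense, and so equals $\mathcal C$. To obtain (A.1), expand $g$ about the point of $F_T(x)$ that agrees with $u$ outside $T$. ∎

Next we construct the obstacles. Let $\Sigma$ be an alphabet of $q$ letters, one of which is 0. Put $\eta=1/(16d)$ and $c_0=q^{-d}/4$. Divide $[0,m]$ into $m$ unit *cells*. The *core* of a cell consists of its points at distance at least $\eta$ from both ends. A *labelling* assigns a letter to each cell on each of the $d$ axes.

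**Lemma A.2.** *There is $C$ such that, for large $m$ and $L=C\log m$, some labelling has the following properties.*

*(i) On each axis, at least $m/(4q)$ cells inside $[m/4,3m/4]$ have label 0.*

*(ii) Let $J\subset\{1,\dots,d\}$ and $a\in\Sigma^d$. Let $u,y\in[0,m]^d$ satisfy $|u^{(j)}-y^{(j)}|\ge L$ for $j\in J$. Then, for a set of $t\in[0,1]$ of measure at least $c_0$, every coordinate $j\in J$ of $u+t(y-u)$ lies in the core of a cell labelled $a^{(j)}$.*

**Proof:** Choose the labels independently and uniformly. Property (i) has probability tending to 1.

For (ii), first take $u,y$ with coordinates in $\eta\mathbb Z$ and with $\delta_j=|u^{(j)}-y^{(j)}|\ge L/2\ge2$ for $j\in J$. Let $Z$ be the measure of the set in (ii) when cores are defined using $2\eta$ in place of $\eta$. Coordinate $j$ is within $2\eta$ of an integer for a set of $t$ of measure at most $4\eta(\delta_j+2)/\delta_j\le1/(2d)$. Labels on different axes are independent, so $EZ\ge2c_0$.

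At most $2\delta_j$ labels on axis $j$ affect $Z$, each by at most $1/\delta_j$. The sum $\Delta$ of the squares of these bounds is at most $4d/L$. The bounded differences inequality (McDiarmid, 1989) states that $\Pr(Z\le EZ-t)\le\exp(-2t^2/\Delta)$, and so

$$\Pr(Z<c_0)\le\exp\{-c_0^2L/(2d)\}.$$

There are $O(m^{2d})$ choices of $(J,a,u,y)$. For large $C$, all of them have $Z\ge c_0$ with probability tending to 1. Finally, rounding general endpoints to the lattice moves each coordinate of each point of the segment by less than $\eta$. This gives (ii). ∎

Fix $k$ with $1\le k\le d$. Suppose that for every $T$ with $|T|<k$ we are given a word $a_T\in\Sigma^d$ whose letters in the positions $T$ are 0. Transfer the labelling of Lemma A.2 linearly to an interval $I\subset[0,1]$ of length $\ell$, and define two subsets of $I^d$.

- $W$ consists of the points whose coordinates all lie in cores, with labels spelling one of the words $a_T$.
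- $W_0$ consists of the points whose coordinates all lie in the middle quarters of cells counted in Lemma A.2(i).

The volume of $W_0$ is at least $\{\ell/(16q)\}^d$. Write $P$ for the distribution of $X_i$. A set $D$ is *star-shaped about $x$* if $u\in D$ implies $x+t(u-x)\in D$ for $0<t\le1$.

**Lemma A.3.** *If $x\in W_0$ and the measurable set $D\subset\mathcal C$ is star-shaped about $x$, then*
$$P(D\cap W)\ge\rho\{P(D)-v\},$$
*where $\rho=c(\ell L^{-d})^d\le1$ and $v=C(L^d/m)^k$.*

**Proof:** For $y\in\mathcal C$ put $\delta_j=m|y^{(j)}-x^{(j)}|$. Let $V$ be the set of $y$ for which $\delta_j\le(4L)^d$ for at least $k$ indices. Then $V$ is star-shaped about $x$, and $P(V)\le v$.

Take $y\notin V$. One of the $d+1$ intervals $((4L)^i,(4L)^{i+1}]$, $0\le i\le d$, contains no $\delta_j$. For this $i$ put

$$T=\{j:\delta_j\le(4L)^i\},\qquad\tau=\ell(4L)^{-i}/4.$$

Then $|T|<k$. As $t$ runs from 0 to $\tau$, the point $x+t(y-x)$ stays in $I^d$, and its $j$th coordinate moves through $\delta_j(4L)^{-i}/4$ cell lengths. For $j\in T$ this is at most $1/4$, so the coordinate stays in a core labelled 0. For $j\notin T$ it exceeds $L$.

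Apply Lemma A.2(ii) with $J=T^c$ and $a=a_T$. It shows that the set $E$ of $t\in[0,1]$ with $x+t(y-x)\in W$ has measure at least $\alpha=c_0\ell(4L)^{-d}/4$. Hence

$$\int_Et^{d-1}dt\ge\alpha^d\int_0^1t^{d-1}dt. \tag{A.2}$$

Now use polar coordinates about $x$. Each ray meets $D$ in a segment starting at $x$. If that segment has a point outside $V$, then its far endpoint lies outside $V$, and (A.2) applies. Integrating over these rays gives $\operatorname{vol}(D\cap W)\ge\alpha^d\operatorname{vol}(D\setminus V)$. The bounds on $f$ complete the proof. ∎

**Lemma A.4.** *Suppose that $g\in\mathcal G_s$ satisfies $g\ge\frac12$ on $\mathcal C$, $g=\frac12$ on $W_0$ and $g\ge\frac12+A$ on $W$, where $A>0$. Then for large $n$,*
$$R_n(g)\ge c\,\ell^d\min\{A^2\rho^2,\ (nv+\rho^{-1}\log n)^{-1}\}.$$

**Proof:** Fix $x\in W_0$ and a local weight $w_x$. Since $x$ is an interior minimum, $\mathcal A^+(x)$ is empty. The sets $D_t=\{w_x>t\}$, $t\ge0$, are nested, and by (2.1) they are star-shaped about $x$. Let $\nu(D)$ be the number of design points in $D$.

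We use the relative deviation inequalities of Vapnik and Chervonenkis (Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1). For any nested family of sets they imply that, with probability at least $3/4$, all its members satisfy

$$\tfrac12nP(D)-C_1\log n\le\nu(D)\le2nP(D)+C_1\log n,$$

where $C_1$ is an absolute constant. Apply this to $\{D_t\}$ and to $\{D_t\cap W\}$. Both conclusions hold with probability at least $1/2$, and we condition on such a design. Put $M=4nv+10C_1\rho^{-1}\log n$. Lemma A.3 gives

$$\nu(D_t\cap W)\ge\tfrac14\rho\{\nu(D_t)-M/2\}.$$

In particular, $\nu(D_t\cap W)\ge\rho\,\nu(D_t)/8$ whenever $\nu(D_t)>M$.

If all the weights $w_x(X_i)$ vanish, the absolute error is $1/2$. Otherwise the estimate before truncation is $\sum p_iY_i$, with

$$p_i=\int_0^\infty\mathbb I(X_i\in D_t)\,dt\Big/\int_0^\infty\nu(D_t)\,dt.$$

Suppose that the levels with $\nu(D_t)>M$ contribute at least half of the denominator. Then the points in $W$ carry weight at least $\rho/16$, and the conditional bias $b$ is at least $A\rho/16$. In the other case, since the sets are nested, some $M$ or fewer observations carry weight at least $1/2$. The conditional variance $\omega^2=\sigma^2\sum p_i^2$ is then at least $\sigma^2/(4M)$.

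In both cases $b\ge0$, and the untruncated error exceeds $b+\omega$ with probability greater than $0.15$. After truncation the conditional mean squared error is therefore at least $0.15\min(b^2+\omega^2,1/4)$. Average over the design and integrate over $W_0$. ∎

Choose a smooth bump with values in $[0,1]$, equal to 1 on the core of a cell and vanishing near its ends. Let $\psi_{j,a}$ be the sum of its translates over the cells of axis $j$ that have label $a$, extended by zero outside $I$. Its first two derivatives are $O(m/\ell)$ and $O(m^2/\ell^2)$.

**Proof of Theorem 3.1:** (a) Let $T$ be as in the rule, and put $N=nh^{|T|}$. By Lemma A.1, $N\ge nh^\kappa=h^{-4}$. Let $Z_i$ be the vector with entries 1 and $(X_i^{(j)}-x^{(j)})/h$, $j\in\mathcal A^+(x)$, and put

$$\Gamma=N^{-1}\sum_iw_x(X_i)Z_iZ_i^{\mathsf T}.$$

Since $\mathcal A^+(x)\subset T$, the vector $Z_i$ is bounded whenever its weight is positive. For $h\le1/2$, at least one side of the window in each direction of $T$ lies in $[0,1]$. Thus the eigenvalues of $E\Gamma$ lie between two positive constants, uniformly in $x$ and $g$. The entries of $\Gamma$ have variance $O(1/N)$. By Chebyshev's inequality, $\Gamma$ and $\Gamma^{-1}$ are bounded except on an event of probability $O(1/N)$. Because of the truncation, this event contributes $O(1/N)$ to the risk.

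Outside that event the fitted intercept is $\sum l_iY_i$, where $l_i=N^{-1}w_x(X_i)e_1^{\mathsf T}\Gamma^{-1}Z_i$. Hence $\sum|l_i|\le C$ and $\sum l_i^2\le C/N$. The fit reproduces the affine function in (A.1), so the bias is $O(h^2)$. The risk is therefore $O(h^4+1/N)=O(n^{-4/(\kappa+4)})$.

(b) By the definition of $\kappa$, there are an $s$-sparse $G\in C^2(\mathcal C)$ and a point $z_0$ with no certificate of size less than $\kappa$. For each $T$ with $|T|<\kappa$, choose $z_T\in F_T(z_0)$ with $G(z_T)\ne G(z_0)$. Let $\Sigma$ consist of 0 and one letter for each such $T$. Let $a_T$ have the letter 0 in the positions $T$ and the letter $T$ elsewhere. Take $k=\kappa$ and $I=[0,1]$, and define $\phi:\mathcal C\to\mathcal C$ and $g$ by

$$\phi^{(j)}(x)=z_0^{(j)}+\sum_T(z_T^{(j)}-z_0^{(j)})\,\psi_{j,T}(x^{(j)}),$$

$$g(x)=\tfrac12+cm^{-2}\big[G\{\phi(x)\}-G(z_0)\big]^2.$$

The map $\phi$ acts on each coordinate separately, so $g$ is $s$-sparse by the chain rule. For small $c$, not depending on $m$, it belongs to $\mathcal G_s$. On $W_0$ we have $\phi=z_0$, and at each point of $W$ we have $\phi=z_T$ for some $T$. Lemma A.4 therefore applies with $A\asymp m^{-2}$. Take $m\asymp n^{1/(\kappa+4)}$. Then $nv\asymp m^4L^{d\kappa}$, and both terms in the minimum are at least $m^{-4}(\log n)^{-C}$. ∎

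Three further lemmas are needed for Theorem 3.2. For a nonconstant $g$, let $\mathcal M$ be the family of sets that are maximal under inclusion among the sets $\mathcal A^+(y)$, $y\in\mathcal C$. A restriction of $g$ to a flat is regarded as a function of the free variables.

**Lemma A.5.** *Let $g\in C^1(\mathcal C)$ be nonconstant and $s$-sparse.*

*(i) If $\mathcal A^+(y)=S\in\mathcal M$, then $\nabla g$ is constant on $F_S(y)$.*

*(ii) Any two members of $\mathcal M$ intersect.*

*(iii) If $T$ meets every member of $\mathcal M$, then the restriction of $g$ to any $F_T(x)$ is $(s-1)$-sparse.*

*(iv) At every point $g$ has a certificate of size at most $s(s+1)/2$.*

**Proof:** The set of $z\in F_S(y)$ with $\nabla g(z)=\nabla g(y)$ is closed and nonempty. On a small box around such a $z$, all variables in $S$ are relevant, and by maximality no others are. On that box $g$, and hence $\nabla g$, depends only on the variables in $S$. The set is thus also open in $F_S(y)$, which proves (i).

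If $S,S'\in\mathcal M$ were disjoint, the corresponding flats would meet. The relevant set at a common point would equal both $S$ and $S'$, which is impossible since they are nonempty. This proves (ii). Each relevant set of the restriction in (iii) lies in $S\setminus T$ for some $S\in\mathcal M$, which proves (iii).

For (iv), take $T\in\mathcal M$ in (iii). The union of $T$ and a certificate for the restriction is a certificate for $g$. Induction gives the bound $s+(s-1)+\dots+1$. ∎

Note that by (ii) a 1-sparse function depends on at most one variable.

**Lemma A.6.** *A 3-sparse $g\in C^2(\mathcal C)$ has a certificate of size at most 5 at every point.*

**Proof:** Call a variable *sensitive* at $x$ if the function is nonconstant on the line through $x$ in that direction. Consider first a 2-sparse function whose smallest certificate at $x$ has size 3. By Lemma A.5(iii) and (iv), its maximal sets have no common element. By (ii) they are therefore the three sides of a triangle. The function depends only on these three variables, and all three are sensitive at $x$, since otherwise two of them would form a certificate.

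Now suppose that the smallest certificate for $g$ at $x$ has size 6, and let $\Lambda$ be the set of variables sensitive at $x$. No set of two or fewer variables meets every member of $\mathcal M$, for this would give a certificate of size at most $2+3$. In particular all members are triples.

For $S\in\mathcal M$, the first paragraph applies to the restriction to $F_S(x)$. Thus $|\Lambda\setminus S|=3$, and every pair in $\Lambda\setminus S$ lies in a member of $\mathcal M$. Consequently $|\Lambda\cap S|=|\Lambda|-3$ for all $S\in\mathcal M$, and this common value is 2 or 3.

*Case $|\Lambda|=5$.* Every member of $\mathcal M$ consists of a pair $Q\subset\Lambda$ and a variable $z\notin\Lambda$. Given one such member, every pair $Q'\subset\Lambda\setminus Q$ lies in a member, and by (ii) this can only be $Q'\cup\{z\}$. The graph joining disjoint pairs of a five-element set is connected. Hence every member contains the same $z$, a contradiction.

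*Case $|\Lambda|=6$.* For each $a\in\Lambda$ choose $t_a$ such that $\partial_ag(x[a])\ne0$, where $x[a]$ is $x$ with coordinate $a$ replaced by $t_a$. Define $x[ab]$ and $x[abc]$ by making two or three such replacements. Draw an arc $a\to b$ if $\partial_ag(x[ab])\ne0$.

Complementary triples cannot both belong to $\mathcal M$, so at least ten triples $U\subset\Lambda$ lie outside $\mathcal M$. Fix one, $U=\{a,b,c\}$, and restrict $g$ to the three-dimensional flat $F_{U^c}(x)$, where it is 2-sparse. We claim that the arcs within $U$ form a directed triangle.

The derivatives $\partial_a\partial_bg$ and $\partial_a\partial_cg$ cannot both be nonzero at a point of this flat. If they were, the zero sets of $\partial_ag$, $\partial_bg$ and $\partial_cg$ would be nowhere dense near that point, and could not cover a neighbourhood of it. So on the square where coordinate $a$ equals $t_a$, the function $\partial_ag$ is 1-sparse, and depends on at most one of $b$ and $c$. It follows that $a$ has an outgoing arc within $U$, and has both outgoing arcs if it is relevant at $x[abc]$. The same holds for $b$ and $c$.

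If $a\to b$ and $b\to a$, then Lemma A.5(i), applied to the restriction, shows that $a$ and $b$ are relevant at $x[abc]$. Then $a\to c$ and $b\to c$, so an outgoing arc of $c$ creates a second two-way pair. This makes $c$ relevant at $x[abc]$ too, contradicting 2-sparsity. There are thus no two-way pairs within $U$, and the claim follows.

Keep the arcs within these triples and orient all other pairs arbitrarily. We obtain a tournament on six vertices with at least ten directed triangles. But if its out-degrees are $e_a$, which sum to 15, the number of directed triangles is $20-\sum_a\binom{e_a}2\le8$. ∎

For the lower bounds, define a *system* to be a nonempty collection of pairs $(B,S)$, with $\emptyset\ne B\subset S\subset\{1,\dots,d\}$, in which any two distinct pairs satisfy

$$B\cap(S'\setminus B')\ne\emptyset\quad\text{or}\quad B'\cap(S\setminus B)\ne\emptyset. \tag{A.3}$$

This is an unambiguous DNF formula written in terms of sets. Its *width* is $\max|S|$. Its *hitting number* is the least size of a set that meets every $B$.

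**Lemma A.7.** *Let $0<\theta<1$ and $z=(1+\theta)/(2\theta)$. Let $r,b,u$ be positive integers with $(1-\theta)r\le b\le r$ and*
$$r\binom rb2^{r-1}<z^{u+1}. \tag{A.4}$$
*Then there is a system on $r^2$ variables with width at most $2r-1+u$ and hitting number $r(r-b+1)$.*

**Proof:** Divide the variables into $r$ groups of size $r$. The sets $B$ will be all the $b$-element subsets of the individual groups, which gives the stated hitting number.

For each ordered pair $i\ne j$, let $\pi_{ij}$ be an independent uniform ranking of group $i$ by $1,\dots,r$. For $B$ in group $i$ put $t_j(B)=\min_{a\in B}\pi_{ij}(a)$. Let $S$ consist of group $i$ together with, for each $j\ne i$, those $a$ in group $j$ for which $\pi_{ji}(a)\le t_j(B)$.

Two sets in the same group satisfy (A.3), because they are distinct and have equal size. Suppose that $B$ is in group $i$ and $B'$ is in group $j\ne i$, and by symmetry that $t_i(B')\le t_j(B)$. Then the element of $B'$ ranked first by $\pi_{ji}$ lies in $S\setminus B$. So (A.3) holds for every choice of rankings.

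It remains to bound $|S|=2r-1+\sum_{j\ne i}\{t_j(B)-1\}$. For fixed $B$ the summands are independent, and $\Pr\{t_j(B)>t\}\le(1-b/r)^t\le\theta^t$ for integers $t\ge1$. Hence

$$Ez^{t_j(B)-1}\le\frac{1-\theta}{1-\theta z}=2,\qquad\Pr(|S|>2r-1+u)\le2^{r-1}z^{-(u+1)}.$$

By (A.4) and a union bound, some choice of rankings works for all $B$. ∎

**Proof of Theorem 3.2:** The upper bounds follow from Lemmas A.5 and A.6. Given a system of width at most $s$, take $\psi_0,\psi_1$ as in Section 2.2 and put

$$G(x)=\sum_{(B,S)}\ \prod_{j\in B}\psi_1(x^{(j)})\prod_{j\in S\setminus B}\psi_0(x^{(j)}).$$

By (A.3) the terms have disjoint supports, so $G$ is $s$-sparse. It equals 0 at the origin and 1 at the indicator vector of each $B$. A certificate at the origin must therefore meet every $B$, and $\kappa(s,d)$ is at least the hitting number.

(a) Let $d'=\min(d,2s-1)$. Use $B=\{j\}$ and $S=\{j,\dots,j+s-1\}$, with indices taken modulo $d'$. Of any two distinct indices, one follows the other by at most $s-1$ steps, so (A.3) holds. The hitting number is $d'$.

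(b) Put $s'=\min(s,\lceil\sqrt d\,\rceil)$. It suffices to obtain hitting number at least $s'^2/60$. If $s'<48$, the system in (a) does so. Otherwise let $l=\lfloor s'/12\rfloor\ge4$, and apply Lemma A.7 with

$$\theta=1/3,\quad z=2,\quad r=3l,\quad b=2l,\quad u=6l+1.$$

Condition (A.4) holds because $\binom{3l}l\le(27/4)^l$ and $3l(27/32)^l<8$. The system uses $9l^2\le d$ variables and has width at most $12l\le s$. Since $s'<12(l+1)$, its hitting number satisfies

$$3l(l+1)\ge\frac{s'^2}{48}\cdot\frac l{l+1}\ge\frac{s'^2}{60}.$$

(c) Take $\theta=1-\varepsilon/2$, $r=\lfloor\sqrt d\rfloor$ and $b=\lceil(1-\theta)r\rceil$. The left side of (A.4) is less than $8^r$, so $u$ can be chosen to make the width at most $C_\varepsilon\sqrt d$. Since $C_\varepsilon\sqrt d\le s\le d$, enlarging $C_\varepsilon$ ensures that $d$ is large enough for $r^2\ge\theta d$. The hitting number is then at least $\theta r^2\ge\theta^2d\ge(1-\varepsilon)d$. ∎

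**Proof of Theorem 3.3:** Each lower bound in Theorem 3.2 came from a system of width at most $s$. Fix that system. Increasing $k$ if necessary, we may suppose that $k$ is its hitting number. Let $\Sigma=\{0,1\}$. For $|T|<k$, let $a_T$ be the indicator vector of a set $B$ disjoint from $T$.

For each $l$ beyond a large $l_0$, apply Lemma A.2 with $m=2^l$ on the interval $I_l=[1/(l+1),1/l]$. Denote the resulting sums of bumps by $\psi^l_{j,a}$. With $A_l=c\,4^{-l}l^{-6}$, define

$$g(x)=\frac12+\sum_{(B,S)}\ \sum_{l>l_0}A_l\prod_{j\in B}\psi^l_{j,1}(x^{(j)})\prod_{j\in S\setminus B}\psi^l_{j,0}(x^{(j)}).$$

A term of index $l$ has $C^2$ norm $O(c\,l^{-2})$. Each inner series therefore converges in $C^2$ to a function of at most $s$ variables. For small $c$, the function $g$ obeys the bounds in the definition of $\mathcal G_s$.

Terms with the same $l$ have disjoint supports by (A.3). So do terms with different $l$, because any two of the sets $S$ share a variable and the intervals $I_l$ have disjoint interiors. At each point at most one term has a nonzero gradient. Hence $g\in\mathcal G_s$.

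Let $W$ and $W_0$ be the sets belonging to index $l$. Then $g\ge\frac12$ everywhere, $g=\frac12$ on a neighbourhood of $W_0$, and $g\ge\frac12+A_l$ on $W$. Given $n$, choose $l$ with $m=2^l\asymp n^{1/(k+4)}$. The quantities $\ell$, $\rho$ and $m^2A_l$ are bounded below by negative powers of $\log n$, and $nv\le m^4(\log n)^C$. Lemma A.4 now gives $R_n(g)\ge n^{-4/(k+4)}(\log n)^{-C}$. ∎

## References

Balodis, K., Ben-David, S., Göös, M., Jain, S. and Kothari, R. (2021). Unambiguous DNFs and Alon–Saks–Seymour. *Proc. 62nd IEEE Symposium on Foundations of Computer Science.*

Bertin, K. and Lecué, G. (2008). Selection of variables and dimension reduction in high-dimensional non-parametric regression. *Electron. J. Stat.* **2**, 1224–1241.

Bettinger, J., Portier, F. and Saumard, A. (2025). A theory of shape regularity for local regression maps. arXiv:2501.18204.

Boucheron, S., Bousquet, O. and Lugosi, G. (2005). Theory of classification: a survey of some recent advances. *ESAIM Probab. Stat.* **9**, 323–375.

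Göös, M. (2015). Lower bounds for clique vs. independent set. *Proc. 56th IEEE Symposium on Foundations of Computer Science.*

Lafferty, J. and Wasserman, L. (2008). Rodeo: sparse, greedy nonparametric regression. *Ann. Statist.* **36**, 28–63.

McDiarmid, C. (1989). On the method of bounded differences. In *Surveys in Combinatorics*, 148–188. Cambridge University Press.

Miller, H. and Hall, P. (2010). Local polynomial regression and variable selection. arXiv:1006.3342.

Pabbaraju, C. (2026). Optimal unambiguous DNFs and Alon–Saks–Seymour. Preprint, cited from memory.

Stone, C. J. (1994). The use of polynomial splines and their tensor products in multivariate function estimation. *Ann. Statist.* **22**, 118–171.

Tan, Y. S., Agarwal, A. and Yu, B. (2022). A cautionary tale on fitting decision trees to data from additive models: generalization lower bounds. *Proc. 25th International Conference on Artificial Intelligence and Statistics.*

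Xu, Z., Cai, Y. and Tan, Y. S. (2026). On stopping rules and spatial adaptation for CART. arXiv:2608.15649.

Xu, Z., Ghosh, S. and Tan, Y. S. (2026). On the statistical optimality of optimal decision trees. arXiv:2603.05340.

Yang, Y. and Tokdar, S. T. (2015). Minimax-optimal nonparametric regression in high dimensions. *Ann. Statist.* **43**, 652–674.
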